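\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}

\title{The Asymptotic Upload-Privacy-Storage Region of Blind Top $r$ Updates in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private federated learning (FL) with top $r$ sparsification, users add sparse updates to a model that is secret shared among $N$ databases. Vithana and Ulukus gave schemes that trade storage against the leakage of the update positions in one round. We determine the optimal trade-off among writing cost, leakage, storage and key size when these are measured over all rounds. We assume independent uniformly random updates and blind writes, i.e., uploads computed only from the update, the key and fresh noise. The reading cost is unconstrained, and we take the limit of large fields and long subpackets. For non-colluding databases and $r\to0$, the region is given by three linear inequalities. The converse holds for arbitrary storage codes. In particular, if $N\geq3$ and neither storage nor key grows with time, the minimum writing cost is piecewise linear in the leaked fraction of the position information, with values $\frac{rN}{N-2}$, $\frac{r(N-1)}{N-2}$ and $\frac{rN}{N-1}$ at the corners $0$, $\frac1N$ and $\frac2N$. For two databases, and more generally when at least half of the databases collude, we find the region for every fixed $r$ at vanishing key rate.
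\end{abstract}

\section{Introduction}
Top $r$ sparsification lowers the communication cost of federated learning (FL) by letting each user upload only the most significant fraction $r$ of its update. Both the values and the positions of these entries depend on the user's data, so both have to be protected.

Reference \cite{VU} studies this problem for a model of $L$ symbols held by $N$ non-colluding databases. A coordinator gives the users a secret permutation, and gives the databases masked matrices that undo it. Permuting within $B$ segments reduces the storage from $O(L^2)$ to $O(L^2/B)$ but reveals the number of updates in each segment. The writing cost is about $\frac{2rN}{N-2}$ for every $B$. Reference \cite{VUlong} adds variants with coded storage, and \cite{TZT} uses secret shared permutation matrices for sparse secure aggregation. These are achievability results. They leave open what leakage and storage can buy in an optimal scheme, and whether the pole of the writing cost at $N=2$ can be avoided.

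The leakage in \cite{VU,VUlong} is that of one user in one round. Under this measure no trade-off is forced: the databases can keep their shares in the permuted order, which needs no reversing matrices and leaks nothing in any single round. A database, however, sees all rounds, and a fixed permutation hides no more than its own entropy in total. In this paper, we therefore measure leakage, storage and key size per round of the entire training process, and we find the asymptotic region of achievable points.

The region answers the questions above. Storage that does not grow with time, however large, gives no better writing cost or leakage than $L$ symbols per database. Leakage lowers the writing cost, first at one slope and then at another, until each database learns a fraction $\frac2N$ of the position information. Key can replace leakage bit for bit, and the random permutations of \cite{VU} attain this exchange when they are renewed at the right times. The pole at $N=2$ is unavoidable: with bounded storage and key, two databases must receive dense uploads in order to learn nothing.

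Private writing with no leakage is studied in \cite{JJ,PRUW}, and our scheme for the corner with no leakage and bounded storage is essentially their writing phase. Optimal updates of coded storage, without position privacy, are characterized in \cite{JiaJia}. Reference \cite{Bitar} trades the sparsity of secret shares against their leakage. Weakly private information retrieval \cite{WPIR,Qian} trades leakage against download cost, in part by revealing a request to a single server. Our schemes also reveal each position to only one or two databases, and they keep the values private cheaply by using one mask for several updates.

Our main contribution is the converse, which places no restriction on the storage code or on the way it is updated. It uses the direct sum method of information complexity \cite{BJKS} to show that a database with little storage behaves as if it held an additive share of the update. This is similar in spirit to the reduction of streaming algorithms to linear sketches in \cite{LNW}. We then show that a short additive share reveals the positions at which it is needed.

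\section{Problem Formulation}\label{problem}
The model consists of $P$ subpackets of $\ell$ symbols from $\F_q$, so $L=P\ell$. It is stored in $N\geq2$ databases that do not communicate. All random variables have finite alphabets, logarithms are to base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We write
\begin{align}
k=Pr,\qquad b=\ell\log q,\qquad H_0=\log\binom Pk .
\end{align}

\emph{Initialization:} The initial model $W^{[0]}$ is uniform. A coordinator gives a key $K$ to all users and contents $S_n^{[0]}$ to database $n$. These variables may be correlated arbitrarily, subject to the constraints below. In \cite{VU}, $K$ consists of the permutations and $S_n^{[0]}$ includes the reversing matrices.

\emph{Updates:} In round $t\in[T]$, one user has an update $\Delta^{[t]}\in(\F_q^\ell)^P$, and $W^{[t]}=W^{[t-1]}+\Delta^{[t]}$. The support $X^{[t]}$ of the update is a uniform $k$-subset of $[P]$, and the symbols in these subpackets are independent, uniform and non-zero. The updates are independent of each other and of the initialization.

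\emph{Blind writes:} The user sends $G_n^{[t]}$ to database $n$. As in the schemes of \cite{VU}, the uploads are computed from $t$, $\Delta^{[t]}$, $K$ and fresh private randomness. This excludes protocols in which users download stored shares and rewrite them. The new contents $S_n^{[t]}$ are an arbitrary function of $t$, $S_n^{[t-1]}$ and $G_n^{[t]}$. The view of database $n$ is $V_n=(S_n^{[0]},G_n^{[1:T]})$.

\emph{Privacy of the values:} For every $n$,
\begin{align}\label{values}
I(\Delta^{[1:T]};V_n|X^{[1:T]})=0 .
\end{align}

\emph{Privacy of the positions:} A database learns at most a fraction $\lambda$ of the position information, i.e., for every $n$,
\begin{align}\label{positions}
I(X^{[1:T]};V_n)\leq\lambda TH_0 .
\end{align}

\emph{Security and correctness:} For every $n$ and $t$,
\begin{align}
I(W^{[t]};V_n)&=0,\label{security}\\
H(W^{[t]}|S_{1:N}^{[t]},K)&=0.\label{correct}
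\end{align}
We place no limit on the reading cost.

\emph{Costs:} The upload rate $u$, the storage rate $\sigma$ and the key rate $\kappa$ are numbers such that
\begin{align}\label{costs}
\sum_{n,t}H(G_n^{[t]})\leq uNTkb,\qquad \sum_nH(S_n^{[T]})\leq\sigma NTkb,\qquad H(K)\leq\kappa TH_0 .
\end{align}
Thus $u$ and $\sigma$ count symbols per database and per updated symbol. The writing cost of \cite{VU} is $C_W=Nru$. Our schemes meet the first two bounds with actual lengths in place of entropies. Storage and key that do not grow with $T$ have $\sigma,\kappa\to0$ as $T\to\infty$.

A tuple $(u,\sigma,\lambda,\kappa)$ is \emph{achievable in the sparse limit} if it is the limit of the parameters of a sequence of schemes with $N$ fixed and
\begin{align}\label{limit}
r\to0,\qquad q\to\infty,\qquad \frac{\log(1/r)}{b}\to0 .
\end{align}
The last condition says that a position is short compared with a subpacket. The converse needs nothing more about $P$, $\ell$ or $T$. The schemes take $P\gg\frac1r$, $\ell\gg P$ and $T$ large.

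\section{Main Results}\label{main}

\begin{theorem}\label{thm1}
Consider the blind write model of Section~\ref{problem} with $N\geq2$ non-colluding databases. A non-negative tuple $(u,\sigma,\lambda,\kappa)$ is achievable in the sparse limit if and only if
\begin{align}
(N-1)u&\geq1,\label{in1}\\
(N-2)u+\sigma+\lambda+\kappa&\geq1,\label{in2}\\
(N-1)\big((N-2)u+\sigma\big)+\lambda+\kappa&\geq N-2+\frac2N.\label{in3}
\end{align}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Corner points for $\kappa=0$ and $N\geq3$. Schemes 2, 4 and 5 also apply to $N=2$.}
\label{corners}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
scheme & upload rate $u$ & storage rate $\sigma$ & leakage $\lambda$\\
\hline
1 & $\frac1{N-2}$ & $0$ & $0$\\ \hline
2 & $\frac1{N-1}$ & $\frac1{N-1}$ & $0$\\ \hline
3 & $\frac{N-1}{N(N-2)}$ & $0$ & $\frac1N$\\ \hline
4 & $\frac1{N-1}$ & $\frac1{N(N-1)}$ & $\frac1N$\\ \hline
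5 & $\frac1{N-1}$ & $0$ & $\frac2N$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
For $N\geq3$ and $\sigma=\kappa=0$, the minimum writing cost in the sparse limit is given by
\begin{align}
\frac{C_W}{r}=\max\left\{\frac{N(1-\lambda)}{N-2},\ \frac N{N-1}+\frac{2-N\lambda}{(N-1)(N-2)},\ \frac N{N-1}\right\}.
\end{align}
It is attained with $L$ stored symbols per database and no key. For $N=3$, it equals $3$, $2$ and $\frac32$ at $\lambda=0$, $\frac13$ and $\frac23$.
\end{remark}

\begin{remark}
The schemes of \cite{VU} belong to our model. Their uploads and key determine the positions, so $I(X^{[1:T]};V_n)\geq TH_0-H(K)$. As $T\to\infty$, the cheaper of them therefore tends to $(u,\sigma,\lambda,\kappa)=(\frac2{N-2},0,1,0)$ for every $B$, even when its index cost is ignored. Scheme 1 has half this writing cost and no leakage. However, reading a fraction $r'$ of the model costs $Nr'$ in scheme 1, against about $\frac{2Nr'}{N-2}$ in \cite{VU}. These agree for $N=4$, and \cite{VU} reads more cheaply for $N>4$.
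\end{remark}

For $N=2$, \eqref{in2} reads $\sigma+\lambda+\kappa\geq1$, whatever the constant $u$ is. The next theorem shows how large the uploads must be to escape this bound without a key. Two non-colluding databases are the case $N=2$, $E=1$.

\begin{theorem}\label{thm2}
In the blind write model of Section~\ref{problem}, impose \eqref{values}--\eqref{security} on the joint view of every $E$ databases, where $\frac N2\leq E<N$. Fix a rational $r\in(0,1)$. A triple $(u,\sigma,\lambda)$ is the limit of a sequence of schemes with $P,q\to\infty$ and $\kappa\to0$ if and only if there are random bits $x,z$ with $\Pr(x=1)=r$ and
\begin{align}\label{region2}
\Pr(x=1\text{ or }z=1)\leq(N-E)ru,\qquad \Pr(x=1,z=0)\leq(N-E)r\sigma,\qquad I(x;z)\leq\lambda h(r).
\end{align}
\end{theorem}

\begin{remark}
Let $N=2$ and $\sigma=0$. Then $z\geq x$, and the minimum leakage at writing cost $C_W=2p$, $r\leq p\leq1$, satisfies
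\begin{align}
\lambda h(r)=h(r)-p\,h(r/p)\geq r\log\frac1p .
\end{align}
Starting from the dense cost $C_W=2$, a saving by a factor $2^j$ thus leaks at least $j$ bits per updated subpacket. If instead $\lambda=0$, then $x$ and $z$ are independent, and the minimum cost is $C_W=2(1-(1-r)\sigma)$ for $0\leq\sigma\leq1$.
\end{remark}

\section{Proposed Schemes}\label{schemes}
Let $\alpha_1,\dots,\alpha_N,f_1,\dots,f_{N-1}$ be distinct elements of $\F_q$. We choose $k$, $\ell$ and $T$ so that all divisions into groups, blocks and epochs below are exact.

We use packed secret sharing \cite{FY}. To \emph{$E$-share} a string, cut it into blocks of $N-E$ symbols. For each block, draw a uniform polynomial of degree less than $N$ whose values at $f_1,\dots,f_{N-E}$ form the block, and give its value at $\alpha_n$ to database $n$. Any $E$ databases see uniform symbols, and the $N$ shares determine the string linearly.

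\subsection{Non-Colluding Databases without a Key}\label{nokey}

\subsubsection{Initialization}
Database $n$ receives an array $\Phi_n\in(\F_q^\ell)^P$. The arrays are uniform subject to $\sum_n\Phi_n=W^{[0]}$. Each database also starts an empty log.

\subsubsection{Reading Phase}
The model is always $\sum_n\Phi_n$ plus the updates recorded in the logs. A user downloads the required part of each array, together with the logs, and sends nothing.

\subsubsection{Writing Phase}
We use three ways of adding one vector $v\in\F_q^\ell$ to every subpacket in a set $\mathcal J\subseteq[P]$.

In an \emph{open write at database $n$}, the user sends $(v,\mathcal J)$ to that database, which adds $v$ to these subpackets of $\Phi_n$.

In a \emph{logged write}, the user $1$-shares $v$ and the indicator vector of $\mathcal J$, and the databases append the shares to their logs. Each database receives and stores $\frac\ell{N-1}+O(P)$ symbols.

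In a \emph{hidden write}, which needs $N\geq3$, the databases multiply two polynomial sharings, as in \cite{JJ,PRUW}. For each $s\in[P]$ and $i\in[N-2]$, the user draws a uniform polynomial $\psi_{s,i}$ of degree at most 1 with $\psi_{s,i}(f_i)=1_{\{s\in\mathcal J\}}$. For each block $(v_1,\dots,v_{N-2})$ of $v$, it draws a uniform polynomial $\phi$ of degree at most $N-2$ with $\phi(f_i)=v_i$ for all $i$. Database $n$ receives the values of all these polynomials at $\alpha_n$, which are $\frac\ell{N-2}+O(P)$ symbols. To the $i$th symbol of the corresponding block of subpacket $s$ in $\Phi_n$, it adds
\begin{align}
\phi(\alpha_n)\,\psi_{s,i}(\alpha_n)\prod_{m\neq n}\frac{f_i-\alpha_m}{\alpha_n-\alpha_m}.
\end{align}
Since $\phi\psi_{s,i}$ has degree less than $N$, these increments sum over $n$ to $v_i1_{\{s\in\mathcal J\}}$.

In a logged or hidden write, each database sees uniform symbols, whatever $v$ and $\mathcal J$ are. The $O(P)$ terms and the descriptions of $\mathcal J$ are negligible as $\ell/P\to\infty$.

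Dropping the round index, the user lists $X$ in a uniformly random order and proceeds in one of the following ways.

\emph{Schemes 1 and 2:} Each $\Delta_s$, $s\in X$, is added by a hidden write (scheme 1) or a logged write (scheme 2).

\emph{Schemes 3 and 4:} The list is cut into groups $(s_1,\dots,s_N)$, and each group gets a fresh uniform mask $v\in\F_q^\ell$. For each $n$, the user adds $\Delta_{s_n}+v$ to subpacket $s_n$ by an open write at database $n$. It then adds $-v$ to all of $\{s_1,\dots,s_N\}$ by one hidden write (scheme 3) or one logged write (scheme 4).

For example, let $N=3$ and let a group be $(5,2,9)$. In scheme 3, the databases receive $(\Delta_5+v,5)$, $(\Delta_2+v,2)$ and $(\Delta_9+v,9)$, and one hidden write removes the three copies of $v$. The upload is about $6\ell$ symbols, against $9\ell$ in scheme 1.

\emph{Scheme 5:} The list is cut into groups of $N-1$ positions, and each group gets a fresh uniform mask $v$. One database adds $-v$ to the whole group by an open write, and the databases take this role in turn. Each of the other $N-1$ databases is assigned its own position $s$ of the group, and adds $\Delta_s+v$ there by an open write.

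\subsubsection{Costs and Privacy}
Counting symbols gives $u$ and $\sigma$ in Table~\ref{corners}, since the arrays contribute only $\frac1{rT}\to0$ to $\sigma$. For instance, scheme 3 has $u=\frac1N(1+\frac1{N-2})$.

In each round, a database sees $d$ positions from fixed places of the random list. Here $d=0$ in schemes 1 and 2, $d=\frac kN$ in schemes 3 and 4, and $d=\frac{2k}N$ in scheme 5. It receives at most one open write per mask, so all its other symbols are uniform and independent of the update and the list. This proves \eqref{values}. The leakage per round is
\begin{align}
\sum_{i=0}^{d-1}\log\frac{P-i}{k-i}\leq\frac dkH_0,
\end{align}
because the terms increase with $i$ and their sum over $i<k$ is $H_0$. Finally, $W^{[0]}$ is uniform and independent of $(V_n,\Delta^{[1:T]})$, which gives \eqref{security}.

The five schemes act on the same storage, so they can be time shared across rounds. Put $a=(N-2)(u-\frac1{N-1})$. For $\kappa=0$, inequalities \eqref{in2} and \eqref{in3} become
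\begin{align}
(a+\sigma)+\lambda\geq\frac1{N-1},\qquad (N-1)(a+\sigma)+\lambda\geq\frac2N .
\end{align}
Hence $(a+\sigma,\lambda)$ dominates a convex combination of $(\frac1{N-1},0)$, $(\frac1{N(N-1)},\frac1N)$ and $(0,\frac2N)$. Schemes 1, 3, 5 attain these three points with $\sigma=0$, and schemes 2, 4, 5 attain them with $a=0$. Mixing the two families in the proportion $a:\sigma$ attains the given tuple. If $a=0$, which is always so for $N=2$, only the second family is used.

\subsection{Replacing Leakage by Key}
We convert each of schemes 3, 4, 5 from $(u,\sigma,\lambda,0)$ to $(u,\sigma,0,\lambda)$. Time sharing then gives every split of $\lambda+\kappa$, which completes the achievability proof of Theorem~\ref{thm1}. We use a secret permutation as in \cite{VU}, and renew it just before its unicity distance \cite{Shannon}.

Fix $\delta\in(0,1)$, put $\rho=d/P=\lambda r$, and take $r$ so small that $(1+\delta)\rho\leq\frac12$. Divide time into epochs of
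\begin{align}
T_0=\left\lceil\frac{(1-\delta)\log P}{h((1+\delta)\rho)}\right\rceil
\end{align}
rounds. The key holds an independent uniform permutation $\pi$ of $[P]$ for each epoch. In each epoch, every database starts an additional all-zero array, and an open write for position $s$ is addressed to position $\pi(s)$ of that array. Readers download these arrays and undo the permutations. Hidden and logged writes are unchanged, and \eqref{values}, \eqref{security} and \eqref{correct} hold as before.

Fix a database and an epoch. Give each $s\in[P]$ the pattern in $\{0,1\}^{T_0}$ that marks the rounds in which this database is shown $\pi(s)$. Given all the patterns, the database sees a uniformly random rearrangement of them, together with independent orderings and noise. Its leakage is therefore at most the entropy of the histogram of the patterns.

Each pattern consists of independent Bernoulli$(\rho)$ bits. At most $2^{T_0h((1+\delta)\rho)}\leq2P^{1-\delta}$ patterns have weight at most $(1+\delta)\rho T_0$. We can describe the histogram by giving the counts of these patterns and listing each occurrence of a heavier pattern. Its entropy is thus at most
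\begin{align}
2P^{1-\delta}\log(P+1)+T_0P\Pr\big(\mathrm{Bin}(T_0,\rho)>(1+\delta)\rho T_0\big).
\end{align}
Let $P\to\infty$ with $r$ fixed. Then $T_0\to\infty$, this bound is $o(T_0P)$, and $H_0\sim Ph(r)$. Since the epochs are independent, the leaked fraction vanishes. The new arrays add $\frac1{rT_0}\to0$ to $\sigma$. The key rate is
\begin{align}
\frac{\log P!}{T_0H_0}\leq\frac{h((1+\delta)\lambda r)}{(1-\delta)h(r)}+o(1),
\end{align}
and the right side tends to $\lambda$ as $r\to0$ and then $\delta\to0$.

\subsection{At Least Half of the Databases Colluding}
Let $(x,z)$ satisfy \eqref{region2}. The databases store an $E$-sharing of each subpacket of the model. In each round, the user draws a set $Z\subseteq[P]$ uniformly subject to
\begin{align}
|Z\cap X|=\lfloor P\Pr(x=1,z=1)\rfloor,\qquad |Z\setminus X|=\lfloor P\Pr(x=0,z=1)\rfloor,
\end{align}
and announces it. It $E$-shares $\Delta_s$ for every $s\in Z$, including the zero subpackets, and the databases add these shares to their own. It also $E$-shares $\Delta_{X\setminus Z}$ and the indicator vector of $X\setminus Z$, and the databases log these shares.

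Each database receives $\frac{\ell|X\cup Z|}{N-E}+O(P)$ symbols and logs $\frac{\ell|X\setminus Z|}{N-E}+O(P)$ of them. Any $E$ databases see only $Z$ and independent uniform symbols, so \eqref{values} and \eqref{security} hold. By Stirling's formula, the leakage per round is
\begin{align}
I(X;Z)=H_0-\log\left[\binom{|Z|}{|X\cap Z|}\binom{P-|Z|}{|X\setminus Z|}\right]=PI(x;z)+o(P).
\end{align}
Letting $P$, $q$, $\ell/P$ and $T$ grow proves the achievability part of Theorem~\ref{thm2}.

\section{Converse}\label{converse}
Fix a sequence of schemes as in either theorem. We write $\lesssim$ for an inequality that holds up to an additive $o(kb)$. In both theorems $b\to\infty$ and $H_0\leq k\log(e/r)=o(kb)$.

\subsection{Reduction to One Round}
Let $\tau$ be uniform on $[T]$ and independent of everything else. Put $\Omega_0=(K,W^{[0]},S_{1:N}^{[0]})$ and $\Omega=(\tau,\Omega_0)$. Write $\Delta$, $X$ and $G_n$ for the variables of round $\tau$, and note that $\Delta$ is independent of $\Omega$. We use $\tilde H$ and $\tilde I$ for entropy and information conditioned additionally on $(X,\Omega)$. For $A\subseteq[N]$, let $\bar A=[N]\setminus A$.

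Let $A$ be a set of databases whose joint view satisfies \eqref{values} and \eqref{positions}. Given $K$, the pairs $(\Delta^{[t]},G_{1:N}^{[t]})$ are independent of each other and of $\Omega_0$. Conditioning on $K$ increases a mutual information by at most $H(K)$. Therefore,
\begin{align}\label{oneleak}
I(X;G_A|\Omega)=\frac1TI(X^{[1:T]};G_A^{[1:T]}|K)\leq(\lambda+\kappa)H_0 .
\end{align}
In the same way, \eqref{values} gives $\tilde I(\Delta;G_A)\leq\kappa H_0$. Since $\tilde H(\Delta)=k\ell\log(q-1)$, we obtain
\begin{align}\label{onevalue}
kb\lesssim\tilde H(\Delta|G_A).
\end{align}

The next lemma writes the update as $\Delta=(Y+\Delta)-Y$. Given side information $M$, the databases in $A$ know $Y$ and the others know $Y+\Delta$. The information that $M$ passes from the first group to the second is bounded by the storage per round.

\begin{lemma}\label{additive}
For any $A\subseteq[N]$, define
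\begin{align}
Y=W^{[T]}-\Delta,\qquad M=\big(\Omega,S_A^{[T]},(G_{\bar A}^{[t]})_{t\neq\tau}\big),\qquad \beta_A=I(M;G_A|G_{\bar A},\Omega).
\end{align}
Then the following hold.
\begin{enumerate}
\item[(a)] $(M,Y)-(\Omega,G_A)-(\Delta,G_{\bar A})$ is a Markov chain.
\item[(b)] $Y+\Delta$ is a function of $(M,G_{\bar A})$, and $Y$ is a function of $(M,G_A)$.
\item[(c)] $I(M;\Delta,G_A|G_{\bar A},\Omega)=\beta_A\leq H(S_A^{[T]})/T$.
\item[(d)] $H(Y|M)\leq H(G_A|\Omega)-\beta_A$.
\item[(e)] $\tilde H(\Delta|G_{\bar A})\leq\beta_A+H(Y_X|X,Y_{X^c},M)$, where $X^c=[P]\setminus X$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $Y=W^{[0]}+\sum_{t\neq\tau}\Delta^{[t]}$. Thus $(M,Y)$ is a function of $\Omega$, $G_A$, and the updates and uploads of the other rounds. Given $\Omega$, those rounds are independent of round $\tau$. This gives (a).

The pair $(M,G_{\bar A})$ determines $K$ and the final contents of all databases, so it determines $W^{[T]}=Y+\Delta$ by \eqref{correct}. By (a), $H(Y|M,G_A)=H(Y|M,G_A,G_{\bar A},\Delta)=0$. This gives (b).

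The equality in (c) follows from (a). The variables $G_A^{[t]}$, $t\in[T]$, are independent given $(G_{\bar A}^{[1:T]},\Omega_0)$. Hence,
\begin{align}
T\beta_A=\sum_tI(S_A^{[T]};G_A^{[t]}|G_{\bar A}^{[1:T]},\Omega_0)\leq I(S_A^{[T]};G_A^{[1:T]}|G_{\bar A}^{[1:T]},\Omega_0)\leq H(S_A^{[T]}).
\end{align}

For (d), part (b) gives $H(Y|M)\leq H(G_A|M)=H(G_A|\Omega)-I(M;G_A|\Omega)$. By (a), $I(M;G_A|\Omega)=I(M;G_A,G_{\bar A}|\Omega)\geq\beta_A$.

For (e), $X$ is a function of $\Delta$, so (c) gives $\tilde I(\Delta;M|G_{\bar A})\leq\beta_A$. By (b), $\tilde H(\Delta|G_{\bar A},M)\leq H(\Delta|X,Y+\Delta,M)$. Given $X$, the sum $Y+\Delta$ reveals $Y_{X^c}$, and together with $Y_X$ it reveals $\Delta$. The last entropy is therefore at most $H(Y_X|X,Y_{X^c},M)$.
\end{IEEEproof}

Taking $A=\emptyset$ in (d) and (e) gives
\begin{align}\label{decode}
\tilde H(\Delta|G_{1:N})=0 .
\end{align}
For a set $A$ to which \eqref{oneleak} applies, (a) gives
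\begin{align}\label{shareleak}
I(X;M,Y)\leq(\lambda+\kappa)H_0 .
\end{align}

\subsection{A Short Share Reveals Where It Is Needed}
If $Y$ has entropy $O(kb)$, then nearly all of its $P$ subpackets can be predicted from a random sample of subpackets outside $X$. The subpackets that cannot be predicted stand out, and each of them that lies in $X$ leaks about $\log\frac1r$ bits. Conditioning on a random sample in this way is a standard device; see, e.g., \cite{RT}.

\begin{lemma}\label{exposed}
Assume \eqref{limit}. Let $X$ be a uniform $k$-subset of $[P]$, and let $Y\in(\F_q^\ell)^P$ and $M$ satisfy $H(Y|M)=O(kb)$ and $I(X;M,Y)\leq\mu H_0$ with $\mu=O(1)$. Then there are a variable $R$, generated from $X$ and independent randomness, and a set $Z\subseteq[P]$, determined by $(M,Y,R)$, such that
\begin{align}
\E|X\cap Z|&\leq(\mu+o(1))k,\label{few}\\
H(X\cap Z,Y_{X\setminus Z}\,|\,X,Y_{X^c},M,R)&=o(kb).\label{hint}
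\end{align}
\end{lemma}

\begin{IEEEproof}
Given $(X,M,Y)$, draw $J_1,\dots,J_P$ independently and uniformly from $X^c$. Put
\begin{align}
\varepsilon_j=H(Y_{J_j}|M,J_{1:j},Y_{J_1},\dots,Y_{J_{j-1}}).
\end{align}
Each $J_j$ has entropy at least $\log(P-k)$ given $M$ and the earlier pairs $(J_i,Y_{J_i})$. By the chain rule,
\begin{align}
P\log(P-k)+\sum_j\varepsilon_j\leq H\big((J_j,Y_{J_j})_{j\in[P]}\big|M\big)\leq H(X,Y|M)+P\log(P-k).
\end{align}
Hence $\sum_j\varepsilon_j\leq H_0+H(Y|M)=O(kb)$. Fix $j$ with $P\varepsilon_j=O(kb)$, and let $R=J_{1:j-1}$.

Let $p_s$ be the conditional law of $Y_{J_j}$ given $(M,R,Y_R)$ and $J_j=s$. Take $p_s$ uniform if this event has probability zero. With $\eta=1/\log\frac1r$, define
\begin{align}
Z=\{s\in[P]:p_s(Y_s)<2^{-\eta b}\}.
\end{align}
The conditioning in \eqref{hint} determines every $p_s$, and at most $2^{\eta b}$ values $y$ have $p_s(y)\geq2^{-\eta b}$. The entropy in \eqref{hint} is therefore at most $k(1+\eta b)=o(kb)$.

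It remains to prove \eqref{few}. The variable $-\log p_{J_j}(Y_{J_j})$ is non-negative with mean $\varepsilon_j$, and $J_j$ is uniform on $X^c$ given $(X,Z)$. By Markov's inequality,
\begin{align}\label{sizeZ}
\E|Z|\leq k+(P-k)\Pr(J_j\in Z)\leq k+\frac{P\varepsilon_j}{\eta b}=O\Big(k\log\frac1r\Big).
\end{align}
The sample reveals little about $X$, so
\begin{align}\label{upperZ}
I(X;Z)\leq I(X;M,Y)+H(R)-H(R|X)\leq\mu H_0+P\log\frac P{P-k}\leq\mu k\log\frac1r+O(k).
\end{align}

For a lower bound, let $\xi_1,\dots,\xi_k$ list $X$ in uniformly random order, and put $\theta=\Pr(\xi_1\in Z)=\E|X\cap Z|/k$. Consider the distribution on $[P]$ proportional to $\frac1r$ on $Z$ and to $1$ elsewhere. Its normalizing constant is at most $P(1+|Z|/k)$. Gibbs' and Jensen's inequalities give
\begin{align}
H(\xi_1|Z)\leq\log P+\log\Big(1+\frac{\E|Z|}k\Big)-\theta\log\frac1r .
\end{align}
With \eqref{sizeZ}, this yields
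\begin{align}
I(X;Z)=I(\xi_{1:k};Z)\geq k\log(P-k)-kH(\xi_1|Z)\geq\theta k\log\frac1r-O\Big(k\log\log\frac1r\Big).
\end{align}
Comparing with \eqref{upperZ} gives $\theta\leq\mu+o(1)$.
\end{IEEEproof}

\subsection{Converse for Theorem~\ref{thm1}}
Put $\mu=\lambda+\kappa$ and $g_n=H(G_n|\Omega)$. The subscript $-n$ stands for all indices except $n$. Let $(M_n,Y_n,\beta_n)$ be given by Lemma~\ref{additive} with $A=\{n\}$. By \eqref{costs} and Lemma~\ref{additive}(c),
\begin{align}\label{budget}
\sum_ng_n\leq Nukb,\qquad\sum_n\beta_n\leq N\sigma kb .
\end{align}
By Lemma~\ref{additive}(d) and \eqref{shareleak}, Lemma~\ref{exposed} applies to $(M_n,Y_n)$. Let $R_n$ and $Z_n$ be the variables that it provides.

\subsubsection{Proof of \eqref{in1}}
Let $C=\sum_n\tilde H(G_n)-\tilde H(G_{1:N})\geq0$ be the total correlation of the uploads. For each $m$, \eqref{onevalue} and \eqref{decode} give
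\begin{align}
kb\lesssim\tilde H(\Delta|G_m)\leq\tilde H(G_{1:N}|G_m)\leq\sum_{n\neq m}g_n-C .
\end{align}
Averaging over $m$,
\begin{align}\label{TC}
0\leq C\lesssim\big((N-1)u-1\big)kb,
\end{align}
which proves \eqref{in1}.

\subsubsection{Proof of \eqref{in2}}
Given $X$, the sample $R_n$ is independent of $(M_n,Y_n)$. Hence \eqref{hint} and \eqref{few} give
\begin{align}
H(Y_{n,X}|X,Y_{n,X^c},M_n)\lesssim b\,\E|X\cap Z_n|\lesssim\mu kb .
\end{align}
For $m\neq n$, \eqref{onevalue} and Lemma~\ref{additive}(e) now give
\begin{align}
kb\lesssim\tilde H(\Delta|G_m)\leq\sum_{i\neq m,n}g_i+\tilde H(\Delta|G_{-n})\lesssim\sum_{i\neq m,n}g_i+\beta_n+\mu kb .
\end{align}
Averaging over the ordered pairs $(m,n)$ and using \eqref{budget} proves \eqref{in2}.

\subsubsection{Proof of \eqref{in3}}
We show that few updated positions can lie in fewer than two of the sets $Z_n$. For this we build a variable $\Theta$ which tells a database little about $\Delta$, but which nearly lets it decode the updates at such positions.

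We first redraw the triples $\Lambda_n=(M_n,Y_n,R_n)$ so that they are conditionally independent given $(\Omega,\Delta,G_{1:N})$. The pair $(M_n,Y_n)$ is drawn from its law given $(\Omega,G_n)$, and $R_n$ is drawn independently from its law given $X$. By Lemma~\ref{additive}(a), the joint law of any one $\Lambda_n$ with $(\Omega,\Delta,G_{1:N})$ is unchanged. The conclusions of both lemmas therefore still hold for each $n$. Define
\begin{align}
\Theta=\Big(\Delta+\sum_nY_n,\ (M_n,R_n,Y_{n,X^c})_{n\in[N]}\Big).
\end{align}

By Lemma~\ref{additive}(b), $(M_n,G_{-n})$ determines $Y_n+\Delta$, which agrees with $Y_n$ on $X^c$. Thus $\Theta$ is a function of $(X,G_{-n},M_n,R_n,\Lambda_{-n})$. Given $(X,\Omega,G_{-n})$, the pair $(R_n,\Lambda_{-n})$ is independent of $(G_n,M_n)$. With Lemma~\ref{additive}(c), this gives
\begin{align}
\tilde I(G_n;\Theta|G_{-n})\leq\tilde I(G_n;M_n|G_{-n})\leq\beta_n .
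\end{align}
We also have $\tilde I(G_n;G_{n+1:N}|G_{1:n-1})\leq\tilde I(G_n;G_{-n})\leq C$, and the left side is zero for $n=N$. By \eqref{decode} and the chain rule,
\begin{align}
\tilde I(\Delta;\Theta|G_1)\leq\sum_{n=2}^N\tilde I(G_n;\Theta|G_{1:n-1})\leq\sum_{n=2}^N\Big[\tilde I(G_n;G_{n+1:N}|G_{1:n-1})+\tilde I(G_n;\Theta|G_{-n})\Big].
\end{align}
The databases can be numbered in any order, so for every $m$,
\begin{align}\label{thetaup}
\tilde I(\Delta;\Theta|G_m)\leq(N-2)C+\sum_{n\neq m}\beta_n .
\end{align}

Next, put $F_m=X\setminus\bigcup_{n\neq m}Z_n$ and $D_n=(X\cap Z_n,Y_{n,X\setminus Z_n})$. By \eqref{hint}, $\tilde H(D_n|\Theta)=o(kb)$. The pair $(G_m,\Theta)$ determines $Y_m$, by Lemma~\ref{additive}(b). The pair $(X,D_{-m})$ determines $F_m$ and the restriction to $F_m$ of every $Y_n$ with $n\neq m$. Subtracting all of these from the first component of $\Theta$ gives $\Delta_{F_m}$. Hence $\tilde H(\Delta|G_m,\Theta)\lesssim b(k-\E|F_m|)$. With \eqref{onevalue} and \eqref{thetaup},
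\begin{align}\label{Fm}
b\,\E|F_m|\lesssim\tilde I(\Delta;\Theta|G_m)\leq(N-2)C+\sum_{n\neq m}\beta_n .
\end{align}

A position of $X$ that lies in no $Z_n$ belongs to all $N\geq2$ sets $F_m$. A position of $X$ that lies only in $Z_m$ belongs to $F_m$. Therefore,
\begin{align}
2k\leq\sum_m|F_m|+\sum_n|X\cap Z_n| .
\end{align}
Take expectations and apply \eqref{Fm}, \eqref{TC}, \eqref{budget} and \eqref{few}. In the limit,
\begin{align}
2\leq N(N-2)\big((N-1)u-1\big)+N(N-1)\sigma+N\mu .
\end{align}
Dividing by $N$ gives \eqref{in3}, which completes the proof of Theorem~\ref{thm1}.

\subsection{Converse for Theorem~\ref{thm2}}
Fix $A$ with $|A|=N-E$, and let $(M,Y,\beta_A)$ be given by Lemma~\ref{additive}. Both $A$ and $\bar A$ have at most $E$ members, so \eqref{shareleak} holds for $A$ and \eqref{onevalue} holds for $\bar A$. Since $r$ is now fixed, we replace Lemma~\ref{exposed} by a sharper count.

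For $s\in[P]$, let $p(\cdot|Y_{1:s-1},M)$ be the conditional law of $Y_s$, and put
\begin{align}
c_s=\min\{b,\,-\log p(Y_s|Y_{1:s-1},M)\}.
\end{align}
Given $(M,Y)$, form a set $Z_A$ by including each $s$ with probability $c_s/b$, using independent randomness. By the chain rule, Lemma~\ref{additive}(d) and \eqref{shareleak},
\begin{align}\label{ZA}
b\,\E|Z_A|\leq H(Y|M)\leq H(G_A|\Omega)-\beta_A,\qquad I(X;Z_A)\leq(\lambda+\kappa)H_0 .
\end{align}

We have $2^{-c_s}\leq2^{-b}+p(Y_s|Y_{1:s-1},M)$. As a function of $Y_s$, the quantity $2^{-c_s}$ therefore sums to at most 2. For every $k$-set $\mathcal X$, Gibbs' inequality then gives
\begin{align}
H(Y_s|Y_{1:s-1},M,X=\mathcal X)\leq\E[c_s|X=\mathcal X]+1 .
\end{align}
Summing over $s\in\mathcal X$ and averaging over $\mathcal X$, we get $H(Y_X|X,Y_{X^c},M)\leq b\,\E|X\cap Z_A|+k$. By \eqref{onevalue} and Lemma~\ref{additive}(e), it follows that $kb\lesssim\beta_A+b\,\E|X\cap Z_A|$. Together with \eqref{ZA}, this gives
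\begin{align}\label{final}
b\,\E|X\setminus Z_A|\lesssim\beta_A\leq\frac{H(S_A^{[T]})}T,\qquad b\,\E|X\cup Z_A|\lesssim H(G_A|\Omega).
\end{align}

Now choose $A$ and $s\in[P]$ uniformly and independently of everything else. Let $x=1_{\{s\in X\}}$ and $z=1_{\{s\in Z_A\}}$, so that $\Pr(x=1)=r$. By \eqref{costs}, the right sides in \eqref{final} average to at most $(N-E)\sigma kb$ and $(N-E)ukb$. Dividing by $Pb$ gives the first two conditions of \eqref{region2} up to $o(1)$. Moreover, \eqref{ZA} and the subadditivity of entropy give
\begin{align}
(1-\lambda-\kappa)H_0\leq H(X|Z_A,A)\leq PH(x|z).
\end{align}
Since $H_0\sim Ph(r)$ and $\kappa\to0$, we obtain $I(x;z)\leq\lambda h(r)+o(1)$. The law of $(x,z)$ converges along a subsequence, and its limit satisfies \eqref{region2}. This completes the proof of Theorem~\ref{thm2}.

\end{document}
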